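# THE PRICE OF SEASONALITY IN BANDIT FIRST-PRICE AUTOBIDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An autobidder with a return-on-investment (ROI) constraint can pay for a deficit in one part of a campaign with surplus from another. We study first-price auctions in which competing bids are i.i.d. from an unknown distribution, feedback is a single win bit, and the bidder's own values change predictably over time. For i.i.d. values, the optimal rate for regret and ROI violation was recently shown to be $\widetilde\Theta(T^{2/3})$. We prove that seasonal values make this rate unattainable, even if the whole value sequence is announced in advance. The optimal rate becomes $\widetilde\Theta(T^{3/4})$ for one step between two constant values, and $\widetilde\Theta(T^{5/7})$ over the class of gradual trends. More generally, if each interval of length $\gamma$ holds an $O(\gamma^\alpha)$ fraction of the values, the optimal exponent is $(3+2\alpha)/(4+3\alpha)$ for every $\alpha\in[0,1]$. One algorithm attains all of these rates. It uses a single historical trace of values, needs no feasibility margin, and extends to a hard budget.

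## 1 INTRODUCTION

The value of an advertising opportunity often depends on the date. A retailer may expect conversion rates to climb before a holiday or jump after a product launch. An ROI target applies to the entire campaign, so a good bidder plans around such changes. It can accept a deficit early if it expects a surplus later, or save early in order to bid aggressively later. In first-price auctions, the right plan depends on the distribution of competing bids, which may have to be learned from wins and losses alone.

For i.i.d. values, Anonymous (2026) shows that the optimal rate for regret and ROI violation is $\widetilde\Theta(T^{2/3})$. This improves on the $\widetilde O(T^{3/4})$ bound that Li et al. (2025) obtain with a separate exploration phase. The improvement rests on the fact that win probabilities need to be accurate only at bids the algorithm is already submitting. The benchmark in both papers sees the full value sequence, so it is equally meaningful when values are not identically distributed. This suggests a question. If the bidder also sees the value sequence, and the competition is stationary, does the order of the values matter?

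**Our results.** It does, and we determine the resulting rates up to logarithmic factors.

| Values | Optimal rate for the larger of regret and violation |
|---|---|
| i.i.d. (Anonymous, 2026) | $T^{2/3}$ |
| Gradual trends, with increments $\Theta(1/T)$ | $T^{5/7}$ |
| Time-averaged distribution with bounded density | $T^{5/7}$ |
| Mass $O(\gamma^\alpha)$ in every interval of length $\gamma$ | $T^{(3+2\alpha)/(4+3\alpha)}$ |
| Unrestricted, or just two constant seasons | $T^{3/4}$ |

The upper bounds (Theorem 1) use one sample from each round's value distribution and no historical competing bids. The lower bounds (Theorem 2) hold for bidders who know the realized values in advance. They use competing bids with a bounded density and a constant feasibility margin. The rates persist under a budget proportional to the horizon (Theorem 3). All rates are worst-case over the stated class, and particular value sequences may be easier.

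**Technique overview.** In our hard instances, a range of bids of width about $r$ is equally good in the late season, except that one hidden bid is better by $\varepsilon$. Using the hidden bid produces a surplus if it lies below value and a deficit if it lies above. The early season must offset this imbalance, so the bidder needs its sign before the late season starts. Finding the sign takes about $r/\varepsilon^3$ trials. With i.i.d. values, each trial would be a nearly optimal bid. In the early season, each trial has constant cost. Balancing $r/\varepsilon^3$ against $\varepsilon T$ gives $T^{3/4}$ for constant $r$. A bounded value density limits the construction to $r\asymp\sqrt\varepsilon$, which gives $T^{5/7}$.

To get below $T^{3/4}$, an algorithm must plan without learning every win probability accurately. Ours estimates only the total Lagrangian score of the remaining auctions. When values are spread out, a typical value has few nearly optimal bids to distinguish. We exploit this by combining many rough evaluations with a few precise ones. The resulting forecasts do not specify how much to spend in each round. We therefore use them to steer a multiplier along a geometric grid, while learning individual bids optimistically as they are needed.

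### 1.1 Related Work

**Stationary autobidding.** Li et al. (2025), Aggarwal et al. (2025), and Anonymous (2026) study constrained first-price bidding with i.i.d. inputs. Hu et al. (2026) treat unknown values with i.i.d. contexts. We take the benchmark, the violation measure, and the analysis of confidence widths at submitted bids from Anonymous (2026).

**Nonstationary pacing.** Without advance information, budget pacing can have linear regret (Balseiro & Gur, 2019). Jiang et al. (2020) use prior estimates of the input distributions. Balseiro et al. (2023) obtain $\widetilde O(\sqrt T)$ regret in second-price auctions from a single trace. We adopt their single-trace model, except that their trace also contains competing bids. Wang & Jiang (2026) study budgeted first-price bidding with changing values, full feedback, and a predicted spending plan. Stradi et al. (2025) and Braverman et al. (2026) also take a spending schedule as input. Lyu & Cheung (2023) allow bandit feedback and changing demand volumes, which scale rewards and costs together. To our knowledge, the cost of planning when future values are known but their best bids must be learned has not been characterized.

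**Estimation from threshold feedback.** Hiding a small improvement among equally good prices goes back to Kleinberg & Leighton (2003). Aggarwal et al. (2025) and Anonymous (2026) adapt this idea to constrained bidding. The $\varepsilon^{-3}$ cost of identifying a good price appears in Paes Leme et al. (2023), and CDF estimation from comparisons is studied by Meister & Nietert (2021). Our forecasts use multilevel Monte Carlo (Heinrich, 2001; Giles, 2008).

## 2 PRELIMINARIES

In round $t\le T$, the bidder sees a value $v_t\in[0,1]$ and bids $b_t\in[0,1]$. It then observes only $X_t=\mathbf 1\{b_t\ge d_t\}$, earns $R_t=v_tX_t$, and pays $P_t=b_tX_t$. The competing bids $d_t\in[0,1]$ are i.i.d. with unknown CDF $F$.

The values $v_t\sim H_t$ are independent of each other and of the competing bids. The distributions $H_t$ are unknown, but the bidder first receives a *trace* $(u_1,\dots,u_T)$, an independent copy of $V^T=(v_1,\dots,v_T)$. When every $H_t$ is a point mass, the trace is the value sequence itself.

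**Benchmarks and performance.** For bid distributions $\pi=(\pi_1,\dots,\pi_T)$, let $\mathcal R(\pi)=\sum_t\int v_tF(b)\,\pi_t(db)$ and $\mathcal P(\pi)=\sum_t\int bF(b)\,\pi_t(db)$. The hindsight benchmark with budget $B$ is

$$\mathrm{OPT}_B=\sup\{\mathcal R(\pi):\ \mathcal P(\pi)\le\mathcal R(\pi),\ \mathcal P(\pi)\le B\}.$$

A budget of $T$ never binds, so the ROI-only benchmark is $\mathrm{OPT}_T$. Define

$$\mathrm{Reg}^B_T=\mathbb E\Big[\mathrm{OPT}_B-\sum_tR_t\Big],\qquad \mathrm{Viol}_T=\mathbb E\Big[\Big(\sum_t(P_t-R_t)\Big)_+\Big],$$

and write $\mathrm{Reg}_T$ when $B=T$. The notation $\widetilde O$ suppresses powers of $\log T$.

**Concentration of values.** Let

$$Q(\gamma)=\sup_x\frac1T\sum_{t=1}^TH_t([x,x+\gamma]),\qquad \omega=\inf_{0<\gamma\le1}\Big\{T^{2/3}\gamma^{-1/3}+T^{3/4}Q(\gamma)^{1/4}\Big\}.\tag{1}$$

For $\alpha\in[0,1]$, the values are *$\alpha$-spread with constant $C$* if $Q(\gamma)\le C\gamma^\alpha$ for all $\gamma\in[1/T,1]$. All values are $0$-spread. A bounded time-averaged density makes them $1$-spread. The same is true of a *gradual trend*, meaning a deterministic sequence with $1/(CT)\le v_{t+1}-v_t\le C/T$.

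## 3 Seasonal bidding with an ROI constraint

We first give the algorithm and its guarantee, and then the matching lower bounds.

### 3.1 The bidding algorithm

For a weight $\theta\in[0,1]$, define the best score of one auction and the total remaining score by

$$f(v,\theta)=\sup_{b\in[0,1]}F(b)\big[(1-\theta)v-\theta b\big],\qquad D_t(\theta)=\sum_{s>t}f(v_s,\theta).$$

Let $Q_u$ be the analogue of $Q$ for the empirical distribution of the trace. Choose a power of two $\gamma\in[1/T,1]$ that minimizes the expression in (1) with $Q_u$ in place of $Q$, and call the minimum $\hat\omega$. Set

$$\Gamma_0=C_0\,\hat\omega\log^2T,\qquad \Gamma=C_1\,\hat\omega\log^6T,$$

where $C_0$ and then $C_1$ are sufficiently large absolute constants. If $\Gamma\ge T$, the algorithm always bids zero. Otherwise it begins with a planning phase, in which it uses auctions as experiments and ignores their values.

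**Forecasting the remaining score.** The procedure $\mathrm{Forecast}(\theta)$ estimates $D_t(\theta)$ for all $t$ at once. For $\theta=1$ it returns zero. Otherwise put $\mu=\theta/(1-\theta)$, $\eta_k=2^{-k}$, and $\mathcal B=\{0,1/T,\dots,1\}$.

To *refine* a value $u$, start from $y_0=0$ and $I_1=\{b\in\mathcal B:\mu b\le u\}$. Stage $k$ has three steps.

1. Learn an estimate $\widehat F_k$ of $F$ on $I_k$ with accuracy $\eta_k$, by the bisection routine of Appendix A.2.
2. Set $y_k=\max_{b\in I_k}\widehat F_k(b)(u-\mu b)$.
3. Let $I_{k+1}$ be the smallest grid interval containing all $b\in I_k$ with $\widehat F_k(b)(u-\mu b)\ge y_k-2\eta_k$.

Put $\xi=\hat\omega/T$, $L=\lceil\log_2(1/\xi)\rceil$, and $N_l=\lceil\eta_l^2/\xi^2\rceil$. For each $l\le L$ and $i\le N_l$, draw $s_{li}$ uniformly from $\{1,\dots,T\}$ and refine $u_{s_{li}}$ through stage $l$ using fresh auctions. Let $Y_{li}$ be $y_l-y_{l-1}$, clipped to $[-3\eta_l,3\eta_l]$. The forecast is

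$$\widehat D_t(\theta)=(1-\theta)\,T\sum_{l=1}^L\frac1{N_l}\sum_{i=1}^{N_l}Y_{li}\,\mathbf 1\{s_{li}>t\}.\tag{2}$$

An attempt that takes too many auctions is restarted, as specified in Appendix A.2.

**Choosing a target.** The algorithm has a planning budget $B'$, equal to $T$ in this section. For a target value $G$, set the spending allowance $A=\min\{G,B'\}$ and define the convex function

$$Z^G(\theta)=D_0(\theta)-(1-\theta)G+\theta A.$$

To test $G$, run $\lceil\log_{3/2}T\rceil$ steps of ternary search for the minimum of $Z^G$, calling Forecast for each evaluation. Take a point $\theta^\circ$ of the final interval, and accept $G$ if the estimate of $Z^G(\theta^\circ)$ is at least $-\Gamma_0$. Bisection over the integers, with $T+1$ regarded as rejected, finds an accepted $G$ whose successor is rejected. Fix this $G$ together with its $A$ and $\theta^\circ$.

**Choosing the weight.** Let $\mathcal W$ consist of the points $\theta^\circ\pm(2^j-1)/T$ for $j\ge0$, clipped to $[0,1]$. Planning ends with one forecast at each of these $O(\log T)$ points. After round $t$, the estimated slack at $\theta\in\mathcal W$ is

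$$\widehat Z_t(\theta)=(1-\theta)\Big(\sum_{s\le t}R_s-G\Big)+\theta\Big(A-\sum_{s\le t}P_s\Big)+\widehat D_t(\theta).$$

A *cell* $(x,y)$ is a pair of consecutive points of $\mathcal W$, with $x$ closer to $\theta^\circ$. It *fires* at time $t$ if $\widehat Z_t(x)-\widehat Z_t(y)\ge5\Gamma$.

The algorithm uses the weight $\theta^\circ$ until some cell fires. It then chooses the side of $\theta^\circ$ containing one such cell and ignores the other side permanently. The *current cell* is the outermost cell on the chosen side that has ever fired. The next weight is its outer endpoint if it is firing now, and its inner endpoint otherwise.

**Choosing the bid.** Let $K=\lceil T^{1/3}\rceil$. If a bid $b\in\{0,1/K,\dots,1\}$ has been submitted $N$ times since planning ended, let $U_t(b)$ be its win frequency plus $\sqrt{3\log T/N}$, capped at one. An untried bid has $U_t(b)=1$. Given the weight $\theta_t$, submit

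$$b_t\in\arg\max_{b\in\{0,1/K,\dots,1\}}U_t(b)\big[(1-\theta_t)v_t-\theta_tb\big].\tag{3}$$

**Algorithm 1** Bandit bidding with seasonal values

**Require:** Horizon $T$, trace $(u_t)$, planning budget $B'$

1. Compute $\gamma,\hat\omega,\Gamma_0,\Gamma$ from the trace.
2. Find $G$, $A$, and $\theta^\circ$ by bisection and ternary search.
3. Call $\mathrm{Forecast}(\theta)$ for every $\theta\in\mathcal W$.
4. In each remaining round $t$, choose $\theta_t$ from $\widehat Z_{t-1}$, bid according to (3), and record the outcome.

### 3.2 Regret and ROI violation analysis

**Theorem 1.** *For all $F$ and $H_1,\dots,H_T$, Algorithm 1 with $B'=T$ satisfies*

$$\max\{\mathrm{Reg}_T,\mathrm{Viol}_T\}=\widetilde O(\omega).$$

*This is always $\widetilde O(T^{3/4})$. For $\alpha$-spread values with a fixed constant, it is $\widetilde O\big(T^{(3+2\alpha)/(4+3\alpha)}\big)$.*

The main step is to bound the cost of a forecast. The best score is convex in the value, and its slope is a win probability. The total change in slope is therefore at most one. It follows that, for an average trace value, the win probabilities of $\eta$-optimal bids span only $O(\eta/\gamma+Q_u(\gamma))$. The estimator (2) then reaches error $\widetilde O(\xi T)$ using

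$$\widetilde O\big(\xi^{-2}\gamma^{-1}+\xi^{-3}Q_u(\gamma)\big)$$

auctions. The choice of $\hat\omega$ makes both the error and the cost $\widetilde O(\hat\omega)$.

The weight rule keeps the slack from falling by more than $O(\Gamma)$ per cell. At the end of the campaign, the slack at $\theta=0$ is value minus $G$, and the slack at $\theta=1$ is $A$ minus payment. Since $A\le G$, lower bounds on these two numbers control both regret and violation. Appendix A contains the proof.

### 3.3 Lower bounds

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $T$, the value models below exist and have the following property. For every randomized bandit algorithm, even one given $H_1,\dots,H_T$ and $V^T$ in advance, some $F$ with density in $[1/2,2]$ makes $\max\{\mathrm{Reg}_T,\mathrm{Viol}_T\}$ at least*

*(a) $cT^{3/4}$, for $v_t=5/16$ in the first $\lceil T/2\rceil$ rounds and $v_t=11/16$ afterwards;*

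*(b) $cT^{(3+2\alpha)/(4+3\alpha)}$, for any given $\alpha\in[0,1]$ and an $\alpha$-spread model with constant $C$ in which $H_t$ changes only once;*

*(c) $cT^{5/7}$, for a gradual trend with constant $C$.*

Start with uniform competing bids and ROI multiplier one. The Lagrangian score $b(2v-b)$ is then a parabola with its peak at $b=v$. We group each season's values into $J$ clusters and flatten the peak around each cluster. An alternative instance adds a bump at the same unknown offset in every late cluster. The benchmark bids at the bumps and balances ROI by moving along the flat parts of the early season.

An algorithm that performs well without bumps makes few high bids early on. It thus behaves almost identically, during the early season, under some positive offset and some negative offset. If it uses the bumps in both instances, it ends with either a deficit or unspent surplus in one of them. If it avoids them, it loses their benefit. Either way it pays $\Omega(T^{3/4}J^{-1/4})$. Appendix B gives the details.

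In part (a), the multiplier one is exactly dual optimal for every instance in the family, so revealing the optimal multiplier would not help. Revealing competing bids would help. The empirical CDF from $\lceil T^{2/3}\rceil$ rounds gives all forecasts to within $\widetilde O(T^{2/3})$, and the rest of our analysis then yields $\widetilde O(T^{2/3})$ regret and violation for any values. The larger exponents thus require both seasonality and limited feedback.

## 4 Adding a budget constraint

With seasonal values, running out of budget may also break the ROI constraint, because the missed rounds may be those that were meant to supply surplus. We avoid this by holding back part of the budget during planning.

**Theorem 3.** *Let $B=\beta T$ with $\beta\in(0,1]$. There is an algorithm that spends at most $B$ on every sample path and satisfies*

$$\mathrm{Reg}_T^B=\widetilde O(\omega/\beta),\qquad \mathrm{Viol}_T=\widetilde O(\omega).$$

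The exponents in Theorem 2 remain lower bounds for each fixed $\beta$, with constants depending on $\beta$. We do not claim that the factor $1/\beta$ is optimal. Both bounds are proved in Appendix C.

## REFERENCES

Gagan Aggarwal, Giannis Fikioris, and Mingfei Zhao. No-regret algorithms in non-truthful auctions with budget and ROI constraints. In *The Web Conference*, 2025.

Anonymous. Tight rates for bandit first-price autobidding. Submission to ICLR 2027, 2026.

Santiago R. Balseiro and Yonatan Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*, 65(9), 2019.

Santiago R. Balseiro, Rachitesh Kumar, Vahab Mirrokni, Balasubramanian Sivan, and Di Wang. Robust budget pacing with a single sample. arXiv:2302.02006, 2023.

Mark Braverman, Jingyi Liu, Jieming Mao, Jon Schneider, and Eric Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

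Michael B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

Stefan Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, 2001.

Zihao Hu, Yuxiao Wen, Yuan Yao, Jiheng Zhang, and Zhengyuan Zhou. Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448, 2026.

Jiashuo Jiang, Xiaocheng Li, and Jiawei Zhang. Online stochastic optimization with Wasserstein based non-stationarity. arXiv preprint, 2020.

Robert Kleinberg and Tom Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*, 2003.

Yilin Li, Yuan Deng, Wei Tang, and Hanrui Zhang. No-regret online autobidding algorithms in first-price auctions. In *NeurIPS*, 2025.

Lixing Lyu and Wang Chi Cheung. Bandits with knapsacks: Advice on time-varying demands. In *ICML*, 2023.

Michela Meister and Sloan Nietert. Learning with comparison feedback: Online estimation of sample statistics. In *ALT*, 2021.

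Renato Paes Leme, Balasubramanian Sivan, Yifeng Teng, and Pratik Worah. Pricing query complexity of revenue maximization. In *SODA*, 2023.

Francesco Emanuele Stradi, Matteo Castiglioni, Alberto Marchesi, Nicola Gatti, and Christian Kroer. No-regret learning under adversarial resource constraints: A spending plan is all you need! arXiv preprint, 2025.

Yige Wang and Jiashuo Jiang. Adaptive bidding policies for first-price auctions with budget constraints under non-stationarity. arXiv:2604.03103, 2026.

# A PROOF OF THE UPPER BOUND

We prove the following for every $B'\in[0,T]$. There is an absolute constant $C_2\ge1$ such that, with $S=C_2\Gamma\log T$ and with probability $1-O(1/T)$,

$$\sum_tR_t\ge\mathrm{OPT}_{B'}-S,\qquad\sum_t(P_t-R_t)\le S,\qquad\sum_tP_t\le B'+S.\tag{4}$$

We may assume that $T$ is large. Bidding zero satisfies (4) when $\Gamma\ge T$, so assume $\Gamma<T$. Then $T^{-1/3}\le\xi<1$.

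### A.1 Comparing the trace with the values

The function $f$ takes values in $[0,1]$ and is convex and $2$-Lipschitz in $\theta$. Let $D_t^u(\theta)=\sum_{s>t}f(u_s,\theta)$. Apply Hoeffding's inequality for every $t$ and every multiple $\theta$ of $1/T$. With probability $1-O(1/T)$,

$$\sup_{t,\theta}|D_t^u(\theta)-D_t(\theta)|=O(\sqrt{T\log T}).\tag{5}$$

Apply it also to the $O(T)$ closed dyadic intervals of length at least $1/T$. With the same probability, every candidate $\gamma$ satisfies $Q_u(\gamma)\le2Q(\gamma)+O(\sqrt{\log T/T})$. The additive error contributes $O(T^{2/3})$ to (1). Restricting (1) to powers of two in $[1/T,1]$ costs only a constant factor. Since $\hat\omega\le2T^{3/4}$ always,

$$\mathbb E[\hat\omega]=O(\omega).\tag{6}$$

### A.2 Cost and accuracy of a forecast

**Lemma 1.** *Condition on the trace and the past. A call to $\mathrm{Forecast}(\theta)$ uses $O(\hat\omega\log^4T)$ auctions. With probability $1-O(T^{-3})$, it satisfies*

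$$\max_t|\widehat D_t(\theta)-D^u_t(\theta)|=O(\hat\omega\log^{3/2}T).$$

*Proof.* The case $\theta=1$ is exact. For $\theta<1$ and real $u$, let $\varphi(u)=\max_{b\in\mathcal B}F(b)(u-\mu b)$. Rounding a bid upward shows that

$$0\le f(u,\theta)-(1-\theta)\varphi(u)\le1/T\qquad(u\in[0,1]).\tag{7}$$

*Learning $F$ on a grid interval $I$.* For accuracy $\eta$, a *probe* submits one bid $O(\eta^{-2}\log T)$ times. Its win frequency $\widetilde F$ is within $\eta/8$ of the true probability, except with probability $T^{-12}$.

First probe both endpoints of $I$. Given probed endpoints $x<x'$ with a grid point between them, check whether $\widetilde F(x')-\widetilde F(x)>\eta/2$. If so, probe the middle grid point and recurse on both halves. Otherwise assign the estimate $\widetilde F(x)$ to all interior points.

Suppose all probes are accurate. By monotonicity, every estimate has error at most $\eta/2+\eta/4+\eta/8<\eta$. Every interval that is split has $F(x')-F(x)>\eta/4$, and intervals at the same depth do not overlap. Writing $W=F(\max I)-F(\min I)$, the number of auctions used is therefore

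$$O\big(\eta^{-2}(1+W/\eta)\log^2T\big).\tag{8}$$

*Refining one value.* With probability at least $1-T^{-10}$, all probes in a refinement are accurate. Assume this for the moment. The set $I_1$ contains a maximizer for $\varphi(u)$, and $0\le u-\mu b\le1$ on $I_1$. By induction, that maximizer survives every stage and

$$|y_k-\varphi(u)|\le\eta_k.\tag{9}$$

For $k\ge2$, both endpoints of $I_k$ have true score at least $\varphi(u)-4\eta_{k-1}=\varphi(u)-8\eta_k$.

Let $q$ be the right derivative of the convex function $\varphi$. It is nondecreasing and takes values in $[0,1]$. Each endpoint $b$ satisfies $\varphi(u\pm\gamma)\ge\varphi(u)-8\eta_k\pm\gamma F(b)$, and hence

$$q(u-\gamma)-8\eta_k/\gamma\le F(b)\le q(u+\gamma)+8\eta_k/\gamma.$$

At stage $k$ we thus have $W\le16\eta_k/\gamma+q(u+\gamma)-q(u-\gamma)$. This bound is trivial for $k=1$. Averaging over the trace gives

$$\frac1T\sum_s\big[q(u_s+\gamma)-q(u_s-\gamma)\big]\le\int\frac{\#\{s:|u_s-x|\le\gamma\}}T\,dq(x)\le2Q_u(\gamma).$$

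By (8), refining a uniformly chosen trace value through stage $l$ has expected cost

$$O\big((\eta_l^{-2}\gamma^{-1}+\eta_l^{-3}Q_u(\gamma))\log^2T\big).\tag{10}$$

Inaccurate probes do not affect this bound, because a refinement never uses more than $O(T^2)$ auctions.

*Combining the levels.* For a fixed $u$, the law of $y_k\in[0,1]$ does not depend on how many later stages are run. By (9), clipping has no effect when the probes are accurate. The expectations in (2) therefore telescope, up to a total error $O(1)$. Using (7), (9), and $\eta_L\le\xi$, we obtain

$$|\mathbb E\widehat D_t(\theta)-D_t^u(\theta)|\le\xi T+O(1).$$

Level $l$ averages $N_l$ independent terms of magnitude at most $3\eta_l$. By Hoeffding's inequality, with probability at least $1-T^{-4}$, its contribution to (2) deviates from its mean by $O(\xi T\sqrt{\log T})$ for all $t$ and $l$ simultaneously. Summing over $L=O(\log T)$ levels proves the accuracy bound.

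Since $\eta_l\ge\xi/2$, we have $N_l\le5\eta_l^2/\xi^2$. By (10), the expected total cost is

$$O\big((\xi^{-2}\gamma^{-1}+\xi^{-3}Q_u(\gamma))\log^3T\big)=O(\hat\omega\log^3T).$$

The last step uses $\hat\omega^3\ge T^2/\gamma$ and $\hat\omega^4\ge T^3Q_u(\gamma)$.

So far we have analyzed an attempt with an unlimited supply of auctions. The actual procedure aborts an attempt at twice this bound on expected cost. It makes at most $\lceil4\log_2T\rceil$ attempts and returns the first completed one, or zero if there is none. By Markov's inequality, all attempts abort with probability at most $T^{-4}$. A union bound over the attempts preserves the accuracy guarantee. □

Planning makes $O(\log^2T)$ calls, so its length is $n_0=O(\hat\omega\log^6T)$. By (5) and Lemma 1, with probability $1-O(1/T)$ every forecast is within $\Gamma_0$ of $D_t(\theta)$ for every $t$. We work on this event.

### A.3 The target and the starting weight

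Suppose $G<\mathrm{OPT}_{B'}$. Choose a feasible $\pi$ with $\mathcal R(\pi)>G$ and put $\rho=G/\mathcal R(\pi)$. Then $\rho\mathcal P(\pi)\le\min\{G,B'\}$. Since $D_0\ge0$,

$$D_0(\theta)\ge\rho D_0(\theta)\ge(1-\theta)G-\theta\rho\mathcal P(\pi).$$

Hence $Z^G\ge0$, and $G$ is accepted. The target zero is accepted as well. The bisection therefore returns

$$G\ge\mathrm{OPT}_{B'}-1,\qquad Z^G(\theta^\circ)\ge-2\Gamma_0.\tag{11}$$

Consider a ternary step with trisection points $x_1<x_2$ that discards the left third. The comparison implies $Z^G(x_2)-Z^G(x_1)\le2\Gamma_0$. By convexity, every discarded point has value at least $Z^G(x_1)-2\Gamma_0$. The other case is symmetric, so each step raises the minimum by at most $2\Gamma_0$. The final interval has length at most $1/T$, and $Z^G$ is $4T$-Lipschitz. Thus

$$Z^G(\theta^\circ)\le\min_\theta Z^G(\theta)+O(\Gamma_0\log T).\tag{12}$$

### A.4 Slack and optimistic bidding

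Define

$$Z_t(\theta)=\sum_{s\le t}F(b_s)\big[(1-\theta)v_s-\theta b_s\big]+D_t(\theta)-(1-\theta)G+\theta A.$$

This function is convex and $4T$-Lipschitz, and $Z_0=Z^G$. Its decrement

$$\ell_t(\theta)=Z_{t-1}(\theta)-Z_t(\theta)=f(v_t,\theta)-F(b_t)\big[(1-\theta)v_t-\theta b_t\big]$$

is also convex, and takes values in $[0,1]$. For $t>n_0$, write $e_t=\ell_t(\theta_t)$. We claim that, with probability $1-O(1/T)$,

$$|\widehat Z_t(\theta)-Z_t(\theta)|\le\Gamma\qquad(t\ge n_0,\ \theta\in\mathcal W),\tag{13}$$

$$-\Gamma\le Z_{n_0}(\theta^\circ)\le\min_\theta Z_{n_0}(\theta)+\Gamma,\tag{14}$$

$$\sum_{t>n_0}e_t\le\Gamma.\tag{15}$$

By Azuma's inequality, all partial sums of $R_s-v_sF(b_s)$ and of $P_s-b_sF(b_s)$ are $O(\sqrt{T\log T})$. Together with forecast accuracy, this gives (13). Next, (14) follows from (11), (12), and $Z_0-n_0\le Z_{n_0}\le Z_0$.

For (15), apply Hoeffding's inequality to every grid bid and sample count. With probability $1-O(1/T)$, we have $0\le U_t(b)-F(b)\le2\sqrt{3\log T/N}$ whenever $b$ has $N\ge1$ samples. Bid zero is available and $U_t>0$, so the bracket in (3) lies in $[0,1]$ at $b_t$. Upward rounding and optimism then give

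$$e_t\le1/K+U_t(b_t)-F(b_t).$$

Summing separately for each bid and applying Cauchy–Schwarz bounds $\sum_te_t$ by $O(T/K+K+\sqrt{KT\log T})\le\Gamma$.

### A.5 Control of the weight

**Lemma 2.** *If (13)–(15) hold, then $\min\{Z_T(0),Z_T(1)\}\ge-O(\Gamma\log T)$.*

*Proof.* Call $\sigma_t(x,y)=Z_t(x)-Z_t(y)$ the *drop* of the cell $(x,y)$. In round $t$ it changes by $\ell_t(y)-\ell_t(x)\in[-1,1]$. By (13), a cell fires when its drop is at least $7\Gamma$, and it does not fire when its drop is below $3\Gamma$.

Suppose no cell fires at any time from $n_0$ to $T$. Then $Z_T(\theta^\circ)\ge-2\Gamma$ and all final drops are below $7\Gamma$. There are $O(\log T)$ cells, so the claim follows. In the remaining case, we consider only cells on the chosen side.

*Step 1: every drop stays at most $9\Gamma$.* If $\sigma_{n_0}(x,y)>0$, convexity gives $Z_{n_0}(x)\le Z_{n_0}(\theta^\circ)$. So every initial drop is at most $\Gamma$ by (14).

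If $\sigma_{t-1}(x,y)\ge7\Gamma$, the cell fires, and the weight rule places $y$ between $x$ and $\theta_t$. Convexity and nonnegativity give $\ell_t(y)\le\ell_t(x)+e_t$, so the drop rises by at most $e_t$. It therefore never exceeds $7\Gamma+1+\sum_te_t\le9\Gamma$.

*Step 2: the current cell has a positive drop.* Its drop is at least $3\Gamma$ when it becomes current. Whenever the drop is below $3\Gamma$, the next weight is $x$, and the drop falls by at most $\ell_t(x)=e_t$. It therefore stays at least $3\Gamma-1-\Gamma>0$, up to and including the time when the cell is replaced.

*Step 3: while $(x,y)$ is current, $Z(x)$ falls by at most $21\Gamma$.* A cell adjacent to $\theta^\circ$ has length at most $1/T$ and drop at most $4$, so it never fires. The current cell thus has a predecessor $(x',x)$, and $\kappa=|y-x|/|x-x'|\le2$. In each round when $(x,y)$ is current,

$$\ell_t(x)\le\kappa\big[\ell_t(x')-\ell_t(x)\big]+3e_t.$$

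For $\theta_t=y$, this follows from the convexity inequality $(1+\kappa)\ell_t(x)\le\kappa\ell_t(x')+\ell_t(y)$. For $\theta_t=x$, it follows from $\ell_t(x)=e_t$ and $\ell_t(x')\ge0$. Summing over these rounds $t_1<t\le t_2$ yields

$$Z_{t_1}(x)-Z_{t_2}(x)\le\kappa\big[\sigma_{t_1}(x',x)-\sigma_{t_2}(x',x)\big]+3\Gamma.$$

The first drop is at most $9\Gamma$ by Step 1. The second is positive by Step 2 and the convexity of $Z_{t_2}$. This gives $21\Gamma$.

*Step 4: the two endpoints.* Track the slack at $\theta^\circ$ until the first firing, and at the inner endpoint of the current cell afterwards. It is at least $-2\Gamma$ at the first firing. It then loses at most $21\Gamma$ for each current cell and at most $9\Gamma$ for each cell crossed. The tracked point moves only outward, so its final position $x$ has $Z_T(x)\ge-O(\Gamma\log T)$.

Step 1 extends this bound to the endpoint of $[0,1]$ on the chosen side. By Step 2 and convexity, the slack at the other endpoint is at least $Z_T(x)$. □

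### A.6 From slack to outcomes

We have $Z_T(0)=\sum_tv_tF(b_t)-G$ and $Z_T(1)=A-\sum_tb_tF(b_t)$. Lemma 2 and the martingale bounds give

$$\sum_tR_t\ge G-O(\Gamma\log T),\qquad\sum_tP_t\le A+O(\Gamma\log T).$$

Together with (11) and $A=\min\{G,B'\}$, this proves (4). The failure event contributes $O(1)$ to regret and violation, and $\mathbb E[S]=\widetilde O(\omega)$ by (6). The two special cases of Theorem 1 follow by taking $\gamma=1$ and $\gamma=T^{-1/(4+3\alpha)}$ in (1). □

# B PROOFS OF THE LOWER BOUNDS

Fix $T\ge2$ and an integer $1\le J\le T^{1/7}$. Set

$$n=\lfloor T/2\rfloor,\quad r=\frac1{16J},\quad\varepsilon=2^{-12}(JT)^{-1/4},\quad\zeta=10^{-4},\quad g=\frac{\zeta\varepsilon}r,\quad m=\frac{\zeta\varepsilon n}{r^2}.$$

These parameters satisfy

$$\varepsilon\le r^2/16,\qquad\varepsilon^4T=2^{-44}r,\qquad g\le\zeta r/16,\qquad m\le\zeta n/16.$$

The *low centers* are $1/4+(2i-1)r$ and the *high centers* are $5/8+(2i-1)r$, for $1\le i\le J$. The intervals of radius $r$ around them tile $[1/4,3/8]$ and $[5/8,3/4]$.

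Call the last $n$ rounds *late* and the others *early*. An early round is *regular* if its value is within $g$ of a low center. A late round is regular if its value is within $g$ of a high center. A value sequence is *admissible* if all values lie in $[1/4,3/4]$, all early values are at most $3/8$, and at most $m$ rounds are irregular.

**Lemma 3.** *Suppose $V^T$ is admissible almost surely. For every algorithm, even one given $V^T$ and its law, some $F$ with density in $[1/2,2]$ has $\max\{\mathrm{Reg}_T,\mathrm{Viol}_T\}\ge\zeta\varepsilon n$.*

We prove the lemma in B.1–B.4.

### B.1 The competing-bid distributions

For each center $c$, define

$$F_0(b)=\frac{c^2-r^2}{2c-b}\qquad(|b-c|\le r),$$

and let $F_0(b)=b$ elsewhere. Put $M=\lfloor r/(256\varepsilon)\rfloor\ge r/(512\varepsilon)$, and consider the $2M$ offsets

$$a=\pm\big(r/8+16\varepsilon(2i-1)\big),\qquad1\le i\le M.$$

The tents $\tau_a(y)=(1-|y-a|/(16\varepsilon))_+$ are positive on disjoint subsets of $\{r/8\le|y|\le r/4\}$. For each high center $c$, define

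$$F_a(b)=\frac{c^2-r^2+\varepsilon\tau_a(b-c)}{2c-b}\qquad(|b-c|\le r),$$

and let $F_a=F_0$ elsewhere.

Each function $F$ in this family is continuous and has $F(c\pm r)=c\pm r$. Using $b(2c-b)=c^2-(b-c)^2$ and $\varepsilon\le r^2/16$, we get

$$0\le b-F(b)\le4r^2,\qquad0\le F_a(b)-F_0(b)\le2\varepsilon.\tag{16}$$

On the modified intervals, the derivative is $F/(2c-b)$ or $(F+\varepsilon\tau_a')/(2c-b)$, where $|\varepsilon\tau_a'|\le1/16$. It lies in $[1/2,2]$, so each $F$ is a CDF with the required density. Bidding $1/8$ earns expected surplus at least $1/64$ in every round, which gives a constant feasibility margin.

### B.2 Scores and the benchmark

Let $c_t$ be the center nearest to $v_t$ in a regular round, and let $c_t=v_t$ otherwise. For a bid $b$, write

$$x=v_t-c_t,\qquad y=b-c_t,\qquad h=(|y|-r)_+.$$

The expected surplus is $s_t(b)=F(b)(x-y)$, so $|s_t(b)|\le2r+h$. Expected value plus surplus is $\Lambda_t(b)=F(b)(2v_t-b)$.

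Put $z_t=c_t^2-r^2+2xc_t$ in regular rounds and $z_t=v_t^2$ otherwise. Let $\chi_t=1$ if round $t$ is late and regular and $F=F_a$ for some offset $a$. Let $\chi_t=0$ otherwise, and read terms multiplied by it as zero.

In a regular round with $|y|\le r$, we have $|F(b)-c_t|\le r$, and therefore

$$|\Lambda_t(b)-z_t-\chi_t\varepsilon\tau_a(y)|\le2gr=2\zeta\varepsilon.\tag{17}$$

We claim that, in every round and for every bid,

$$\Lambda_t(b)\le z_t+\chi_t\varepsilon+2\zeta\varepsilon-\Delta_t(b),\qquad\Delta_t(b)=rh+\frac{h^2}2+\chi_t\varepsilon\big(1-\tau_a(y)\big).\tag{18}$$

To cover the cases outside (17), first note that $\Lambda_t(b)\le b(2v_t-b)+h^2/2$. For $b\le2v_t$, this follows from $F(b)\le b$. For $b>2v_t$, we have $h\ge3/16$, and (16) bounds the excess by $4r^2\le1/64\le h^2/2$.

In a regular round with $|y|>r$,

$$b(2v_t-b)=z_t+r^2-y^2+2xy\le z_t+2gr-rh-h^2.$$

In an irregular round, $b(2v_t-b)=z_t-y^2\le z_t-rh-h^2$. This proves (18).

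We next construct a plan with zero total surplus. Under $F_0$, bid $v_t$ in every round. Under $F_a$, bid $v_t$ in irregular rounds, $c_t+a$ in regular late rounds, and $c_t+y$ in regular early rounds, for a common $y\in[-r,r]$.

The late surplus has magnitude at most $\frac34(r/4+g)n\le0.19rn$. At $y=-r$ and $y=r$, the early surplus has opposite signs and magnitude at least $\frac14(r-g)(n-m)\ge0.24rn$. By continuity, some $y$ makes the total zero.

This plan is feasible, and its value equals its total score. An irregular round scores at least $z_t-4r^2$. With (17) and $T\le3n$, we obtain

$$\mathrm{OPT}_T\ge\sum_t(z_t+\chi_t\varepsilon)-10\zeta\varepsilon n.\tag{19}$$

If every value equals a center of its own season, the error terms in (17)–(19) vanish. Then $\mathrm{OPT}_T=\sum_t\max_b\Lambda_t(b)$, which justifies the remark about the multiplier in Section 3.3.

For the algorithm, let $\bar s=\mathbb E\sum_ts_t(b_t)$ and $\bar\Delta=\mathbb E\sum_t\Delta_t(b_t)$. Equations (18) and (19) give $\mathrm{Reg}_T\ge\bar\Delta+\bar s-16\zeta\varepsilon n$. Jensen's inequality gives $\mathrm{Viol}_T\ge(-\bar s)_+$.

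Suppose, for a contradiction, that regret and violation are both below $\zeta\varepsilon n$ throughout the family. Then every instance satisfies

$$\bar\Delta+|\bar s|\le\mathrm{Reg}_T+2\,\mathrm{Viol}_T+16\zeta\varepsilon n\le20\zeta\varepsilon n.\tag{20}$$

### B.3 The early surpluses are close

An early bid in $[5/8,3/4]$ has $h\ge3/16$ and hence $\Delta_t\ge1/64$. By (20), the expected number of such bids under $F_0$ is at most $1280\zeta\varepsilon n\le\varepsilon n$.

The sets $\{b:F_a(b)\ne F_0(b)\}$ are disjoint subsets of $[5/8,3/4]$. There are therefore offsets $a^+>0>a^-$ whose sets each receive at most $\varepsilon n/M$ early bids in expectation under $F_0$.

Let $\mathbb P_a$ be the joint law of all values, the trace, the algorithm's randomness, and the early outcomes under $F_a$. A bid in the modified set contributes at most $(2\varepsilon)^2/(3/16)\le22\varepsilon^2$ to the KL divergence, by the bound $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$. Other bids contribute nothing. The chain rule gives

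$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{a^\pm})\le22\cdot512\,\varepsilon^4n/r\le2^{-30}.$$

By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\mathbb P_{a^+},\mathbb P_{a^-})\le2\zeta$.

Let $Y$ be the sum over early rounds of $F_0(b_t)(v_t-b_t)$, with each term clipped to $[-2r,2r]$. Since $|Y|\le4rn$, its expectations in the two instances differ by at most $16\zeta rn$.

Clipping changes a term by at most $h$. Replacing $F_0$ by $F_a$ changes it only at high bids, and then by at most $2\varepsilon\le h$. In each instance, the expected early surplus is thus within $2\bar\Delta/r\le3\zeta rn$ of $\mathbb E[Y]$. The two expected early surpluses consequently differ by at most $22\zeta rn$.

### B.4 The late surpluses are far apart

Consider the offset $a=a^+$. In a regular late round with $\tau_a(y)>0$,

$$s_t(b)\le-\tfrac58(r/8-g)\le-r/16.$$

In any other late round, $s_t(b)\le-r/16+3r+h$. If that round is regular, then $\Delta_t(b)\ge\varepsilon+rh$, so $3r+h\le3(r/\varepsilon)\Delta_t(b)$. If it is irregular, we still have $h\le3(r/\varepsilon)\Delta_t(b)$. By (20), the expected late surplus is at most

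$$-\frac{rn}{16}+\frac{3r}\varepsilon\bar\Delta+3rm\le-\frac{rn}{16}+61\zeta rn.$$

For $a^-$, the same argument applied to $-s_t$ shows that the expected late surplus is at least $rn/16-61\zeta rn$. Combining these bounds with B.3,

$$\bar s(a^-)-\bar s(a^+)\ge rn/8-144\zeta rn\ge rn/10.$$

But (20) bounds this difference by $40\zeta\varepsilon n<rn/10$. This contradiction proves Lemma 3. □

### B.5 The three value models

*Proof of Theorem 2.* Lemma 3 gives $\Omega(T^{3/4}J^{-1/4})$ for any admissible model, so it remains to choose the values.

(a) Take $J=1$. The two centers are $5/16$ and $11/16$.

(b) Take $J=\lfloor T^{\alpha/(4+3\alpha)}\rfloor$. In each round, let $H_t$ be uniform on the union of the intervals $[c-g,c+g]$ over that season's centers. All rounds are regular. We have $g\asymp T^{-1/(4+3\alpha)}$ and $1/J\asymp g^\alpha$, with absolute constants.

For $\gamma\le g$, the density bound gives $Q(\gamma)\le\gamma/(2gJ)=O(\gamma^\alpha)$. For $\gamma>g$, an interval of length $\gamma$ meets $O(1+\gamma J)$ clusters, so $Q(\gamma)=O(1/J+\gamma)=O(\gamma^\alpha)$. Finally, $T^{3/4}J^{-1/4}\ge T^{(3+2\alpha)/(4+3\alpha)}$.

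(c) Take $J=\lfloor T^{1/7}\rfloor$, so that $g\asymp r$ and $m\asymp T$. Fix a small absolute constant $\rho>0$. Start with the two distributions from (b) for $\alpha=1$. Mix the uniform distribution on $[1/4,3/8]$ into the early one with weight $\rho$. Mix the uniform distribution on $[3/8,3/4]$ into the late one with the same weight. Let $\nu$ be the average of the results, with weights $(T-n)/T$ and $n/T$.

The density of $\nu$ on $[1/4,3/4]$ lies between two positive absolute constants. Taking $v_t$ to be its $t/T$ quantile therefore gives a gradual trend, whose early values are at most $3/8$. The irregular values lie in $O(J)$ intervals of total mass at most $\rho$. Their number is at most $\rho T+O(J)$, which is below $m$ for small enough $\rho$ and large $T$. The sequence is admissible, and $T^{3/4}J^{-1/4}\ge T^{5/7}$. □

# C PROOFS FOR THE BUDGET EXTENSION

*Proof of Theorem 3.* The quantity $S$ in (4) is determined by the trace. The proof of (4) also allows $B'$ to depend on the trace.

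If $B\le S+1$, always bid zero. There is no violation, and the loss against the benchmark is at most $T\le(S+1)/\beta$.

Otherwise run Algorithm 1 with $B'=B-S-1$, and switch permanently to zero bids if less than one unit of budget remains. This enforces the budget on every path. On the event (4), the run without this safeguard spends at most $B-1$, so the safeguard is never triggered.

Take any strategy feasible for budget $B$. Following it with probability $B'/B$ and bidding zero otherwise is feasible for budget $B'$. Hence

$$\mathrm{OPT}_B-\mathrm{OPT}_{B'}\le(1-B'/B)\,T=(S+1)/\beta.$$

Combining this with (4) and $\mathbb E[S]=\widetilde O(\omega)$ proves the theorem. □

For the lower bounds, multiply all values and competing bids in Theorem 2 by $\beta$. A bid above $\beta$ can then be lowered to $\beta$, which keeps its outcome and reduces its payment. Strategies with bids at most $\beta$ always respect the budget $\beta T$. The problem is thus a rescaled copy of the ROI-only problem, and each lower bound holds with an extra factor $\beta$.
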